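# Change-point analysis: exact tail asymptotics for transform-based tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukić and Milošević proved that their change-point statistics, built from the empirical Hankel and Laplace transforms, converge in distribution under the null hypothesis. We strengthen this to an asymptotic formula for the null tail probability whose relative error vanishes uniformly over thresholds $x=o(n)$. The formula holds for every bounded positive semidefinite kernel and every weight exponent $\gamma>0$. It needs no smoothness of the data distribution and no simple leading eigenvalue. It shows that the limit law itself is relatively accurate for $x=o(\sqrt n)$, and that this range is optimal unless an explicit combination of skewness and kurtosis vanishes. We also prove that the test calibrated by the eigenvalues of the Gram matrix has size $\alpha_n(1+o(1))$ whenever $\log(1/\alpha_n)=o(\sqrt n)$.

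**Keywords** Hankel transform · Laplace transform · Cramér-type deviations · small $p$-values

Change-point tests are often run on many series at once, and each test must then be carried out at a very small level. Monte Carlo permutation becomes expensive in this situation, because $B$ permutations cannot give a $p$-value below $1/(B+1)$. A limit law avoids that restriction, but convergence in distribution gives no control of the relative error of a small tail probability.

Hušková and Meintanis [10] found the null limit of a maximally selected distance between empirical characteristic functions. Lukić and Milošević [14, Theorem 1] obtained the corresponding limit for the Hankel and Laplace transforms, with $\gamma\in(0,1]$. Related weak limits are known for energy and kernel statistics [3], including serially dependent data [4, 5]. These results concern fixed levels.

Relative errors have been studied for other functionals. For the norm of a single sum, Cramér-type formulas are due to von Bahr [2] in finite dimension and to Osipov [15] in Hilbert space; see [9] for rates. Maxima of real partial sums are treated in [1] and, after self-normalization, in [13]. Chan and Lai [6, 7] give large and moderate deviation approximations to boundary crossing probabilities of finite-dimensional sums. For kernel scans, Song and Chen [20] add skewness corrections to analytic $p$-values. We know of no earlier theorem that determines the relative error of the limit law for the statistics of [10, 14], in which an infinite-dimensional norm is maximized over all splits of the sample.

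In this paper we determine that error throughout the zone $x=o(n)$. Theorem 1 of [14] is the case of fixed $x$. The uncorrected limit law remains accurate for $x=o(\sqrt n)$, beyond the range $o(n^{1/3})$ familiar for squared standardized sums. The reason is that large values arise near the middle of the sample, where the two-sample contrast is almost symmetric.

Section 1 defines the statistics and states the main theorem. Section 2 treats estimated critical values, and Section 3 gives examples. The proofs are in Appendices A–C.

## 1 Test statistics

Let $X_1,\dots,X_n$ be independent. We work under the null hypothesis that they have a common distribution $F$, which does not depend on $n$. Let $\Phi$ be a bounded measurable map from the sample space into a separable real Hilbert space $\mathbb H$. Put $v(t)=t(1-t)$ and, for $\gamma>0$,
$$
T_n=\max_{1\le k<n}\Big[v(k/n)^\gamma\,\frac{k(n-k)}{n}\Big\|\frac1k\sum_{i\le k}\Phi(X_i)-\frac1{n-k}\sum_{i>k}\Phi(X_i)\Big\|^2\Big].
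$$
For non-negative data and $\mathbb H=L^2((0,\infty),e^{-as}ds)$, the choices $\Phi(x)(s)=J_0(2\sqrt{sx})$ and $\Phi(x)(s)=e^{-sx}$ give the statistics $\mathcal J_{n,\gamma,a}$ and $\mathcal L_{n,\gamma,a}$ of [14].

**Remark 1.** The statistic depends on $\Phi$ only through the kernel $q(x,y)=\langle\Phi(x),\Phi(y)\rangle$. Every bounded measurable positive semidefinite kernel with a separable reproducing kernel Hilbert space is therefore covered, including the kernels of [10].

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the covariance operator of $\Phi(X_1)$, or equivalently of the centered kernel on $L^2(F)$. We assume $\lambda_1>0$. For the Hankel and Laplace transforms this means only that $F$ is not a point mass. With independent Brownian bridges $B_j$, let
$$
T=\sup_{0<t<1}v(t)^{\gamma-1}\sum_{j\ge1}\lambda_jB_j^2(t),\qquad G(x)=P(T>x).
$$
Since $\sum_j\lambda_j=Eq(X_1,X_1)-Eq(X_1,X_2)$, this is the limit in [14, Theorem 1].

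Put $Y_i=\lambda_1^{-1/2}(\Phi(X_i)-E\Phi(X_i))$, and let $\Sigma$ be its covariance operator. Let $\mathbb V$ be the eigenspace of $\Sigma$ for the eigenvalue $1$, let $m=\dim\mathbb V$, and let $\Pi$ be the orthogonal projection onto $\mathbb V$. Write $\mathbb S$ for the unit sphere of $\mathbb V$ and $\sigma$ for the uniform probability on $\mathbb S$. With $\psi(h)=\log Ee^{\langle h,Y_1\rangle}$, define
$$
\Psi_t(h)=t\,\psi\Big(\sqrt{\tfrac{1-t}{t}}\,h\Big)+(1-t)\,\psi\Big(-\sqrt{\tfrac{t}{1-t}}\,h\Big),\qquad \Psi_t^*(y)=\sup_h\{\langle h,y\rangle-\Psi_t(h)\}.
$$
Let $\rho(t)=(4v(t))^{-\gamma/2}$. For $\varepsilon\ge0$ and $u\in\mathbb S$, set
$$
I(\varepsilon,u)=\inf\{\Psi_t^*(y):\ 0<t<1,\ \|y\|=\varepsilon\rho(t),\ \Pi y\in[0,\infty)u\}.
$$
Finally, let $\kappa_j(u)$ be the $j$th cumulant of $\langle u,Y_1\rangle$, and put
$$
\Lambda(u)=\frac{\kappa_4(u)}{24}+\frac{\kappa_3(u)^2}{18\gamma},\qquad D=\frac{2^{1-m/2}}{\Gamma(m/2)}\prod_{j>m}\Big(1-\frac{\lambda_j}{\lambda_1}\Big)^{-1/2},\qquad z=z(x)=\Big(\frac{4^\gamma x}{\lambda_1}\Big)^{1/2}.
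$$

**Theorem 1.** *Let $X_1,X_2,\dots$ be IID, let $\Phi$ be bounded with $\lambda_1>0$, and let $\gamma>0$. If $x_n=o(n)$, then, uniformly in $0\le x\le x_n$,*
$$
\frac{P(T_n>x)}{G(x)}=(1+o(1))\int_{\mathbb S}\exp\Big\{\frac{z^2}{2}-nI\Big(\frac z{\sqrt n},u\Big)\Big\}\,\sigma(du).\tag{1}
$$
*Moreover, uniformly in $u\in\mathbb S$,*
$$
I(\varepsilon,u)=\varepsilon^2/2-\Lambda(u)\varepsilon^4+O(\varepsilon^6),\qquad\varepsilon\to0,\tag{2}
$$
*and*
$$
G(x)\sim D\sqrt{2\pi/\gamma}\;z^{m-1}e^{-z^2/2},\qquad x\to\infty.\tag{3}
$$

The contribution is (1), together with (2). Formula (3) is of a classical Gaussian type [18, 22] and comes out of the same proof.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $x_n=o(n^{2/3})$, then $P(T_n>x)/G(x)\sim\int_{\mathbb S}e^{\Lambda(u)z^4/n}\sigma(du)$ uniformly in $0\le x\le x_n$.*

*(ii) If $x_n=o(\sqrt n)$, then*
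$$
\sup_{0\le x\le x_n}\Big|\frac{P(T_n>x)}{G(x)}-1\Big|\to0.\tag{4}
$$

*(iii) If $\Lambda$ is not identically zero on $\mathbb S$, then (4) holds only if $x_n=o(\sqrt n)$.*

*Proof.* Parts (i) and (ii) follow from (1) and (2). For (iii), suppose $x_n\ge c\sqrt n$ along a subsequence. For every small $\theta>0$ we can then choose $x\le x_n$ with $z^4/n=\theta$, and the ratio tends to $\int e^{\theta\Lambda}d\sigma$. This function of $\theta$ is strictly convex, so it cannot equal $1$ on an interval. ∎

## 2 Size study

The function $G$ depends on $F$. As in [3, 4], it can be estimated through empirical eigenvalues. Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the eigenvalues of the doubly centered matrix $(q(X_i,X_j)/n)_{i,j\le n}$, followed by zeros. Define $\hat G$ as $G$ with $\hat\lambda_j$ in place of $\lambda_j$, and put $\hat p_n=\hat G(T_n)$.

**Theorem 2.** *Under the assumptions of Theorem 1, if $\alpha_n\in(0,1)$ and $\log(1/\alpha_n)=o(\sqrt n)$, then*
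$$
P(\hat p_n\le\alpha_n)/\alpha_n\to1 .
$$

The same observations are used for the statistic and for the eigenvalues, and $m$ need not be known. The proof shows that the eigenvalue errors remain of order $n^{-1/2}$ even conditionally on the rare event that $T_n$ is large.

## 3 Examples

### 3.1 Two-point distributions

Let $F$ have two atoms, with masses $p$ and $1-p$, and consider either statistic of [14]. Then $m=1$, $\lambda_2=0$, and
$$
\Lambda=\frac{1-6v(p)}{24\,v(p)}+\frac{1-4v(p)}{18\gamma\,v(p)}.
$$
For $\gamma=1$, formula (3) reduces to Kolmogorov's tail $2e^{-2x/\lambda_1}$.

Let $x/\sqrt n\to\infty$ and $x=o(n)$. If $p=1/2$, then $\Lambda=-1/12$ and $P(T_n>x)/G(x)\to0$. If $v(p)\le1/6$, then $\Lambda>0$ and the ratio tends to infinity. Thus, for every $a$ and $\gamma$, the limit law can fail in either direction beyond the range in (4).

### 3.2 Simultaneous testing

Suppose that $N_n$ series of length $n$ are tested at the Bonferroni level $\alpha/N_n$, and that each series without a change is IID with distribution $F$. If $\log N_n=o(\sqrt n)$, Theorem 2 bounds the familywise error by $\alpha+o(1)$, whatever the dependence between the series.

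## 4 Conclusion

We have replaced the weak limit theorem for transform-based change-point statistics by an exact tail formula in the zone $x=o(n)$. It identifies the range in which the limit law gives relatively accurate $p$-values, and estimating the eigenvalues preserves the range $o(\sqrt n)$. The results are asymptotic for fixed $F$. Rates for the remainder in (1), unbounded kernels and dependent observations are not treated here.

## Appendix A

This appendix deals with the ends of the sample, the function $I$, and a single split. We use three published inequalities. In the first two, the variables take values in a separable Hilbert space.

**(P)** [17, Theorem 3.5]. If $0=N_0,N_1,\dots,N_j$ is a martingale with increments of norm at most $a$, then $P(\max_i\|N_i\|\ge y)\le2\exp\{-y^2/(2ja^2)\}$.

**(KR)** [11, Theorem 1.1], applied to linear functionals of norm at most one. Let $W=n^{-1/2}\sum_{i\le n}W_i$, with independent centered summands satisfying $\|W_i\|\le a$, so that $E\|W\|\le a$. If $E\langle h,W\rangle^2\le s^2\|h\|^2$ for all $h$, then, for $y>0$,
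$$
P(\|W\|\ge a+y)\le\exp\Big\{-\frac{y^2}{2s^2+(4a^2+3ay)/\sqrt n}\Big\}.
$$

**(E)** [8]. A random vector $\zeta$ in $\mathbb R^m$ satisfies $\sup_xP(\|\zeta-x\|\le1)\le C_m\int_{\|\theta\|\le1}|Ee^{\mathrm i\langle\theta,\zeta\rangle}|\,d\theta$.

Fix $M$ with $\|Y_1\|\le M$, and fix $\mu\in(\lambda_{m+1}/\lambda_1,1)$. Write $y^\perp=y-\Pi y$ and $\tau=2t-1$. The positive constants $c,C$ may change from line to line.

For $t=k/n$, let $c_i=\sqrt{(1-t)/t}$ if $i\le k$, and $c_i=-\sqrt{t/(1-t)}$ if $i>k$. Then $\sum c_i=0$ and $\sum c_i^2=n$. Put
$$
S_k=\sum_{i\le k}Y_i,\qquad Z_k=S_k-tS_n,\qquad U_k=\frac{Z_k}{\sqrt{nv(t)}}=\frac1{\sqrt n}\sum_{i\le n}c_iY_i .
$$
Then $\{T_n>x\}=\bigcup_kA_k$, where $A_k=\{\|U_k\|>z\rho(k/n)\}$.

**Lemma 1.** *There are constants depending only on $M$ and $\gamma$ such that, for $0<\eta\le1/2$ and $z>0$,*
$$
P\Big(\bigcup_{\min(k,n-k)\le\eta n}A_k\Big)\le C\exp(-cz^2\eta^{-\gamma}).\tag{5}
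$$
*The function $G$ is positive and continuous, and $\sup_x|P(T_n>x)-G(x)|\to0$.*

*Proof.* By symmetry, consider $k\le\eta n$. Let $t_j=2^{-j}\eta$. If $t_j/2<k/n\le t_j$, then $A_k$ implies
$$
\max_{i\le nt_j}\|S_i\|+t_j\|S_n\|>cz\sqrt n\,t_j^{(1-\gamma)/2}.
$$
By (P), this has probability at most $4\exp(-cz^2t_j^{-\gamma})$. Summing over $j\ge0$ gives (5) when $z^2\eta^{-\gamma}\ge1$, and otherwise (5) is trivial.

The invariance principle for square integrable IID Hilbert space variables [12] gives convergence of the maximum over every compact subinterval of $(0,1)$. Hence (5) passes to the limiting process, which therefore tends to zero almost surely at both ends. Letting $\eta\to0$ gives $T_n\Rightarrow T$.

Write $B_1(t)=\tilde B(t)+2\min(t,1-t)B_1(1/2)$, where $\tilde B$ is independent of $B_1(1/2)$. Given $\tilde B,B_2,B_3,\dots$, the variable $T$ is an attained maximum of strictly convex functions of $B_1(1/2)$, and so is strictly convex in $B_1(1/2)$. Thus $T$ is unbounded and has no atoms. Pólya's theorem gives the uniform convergence. ∎

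From now on, $\eta<1/4$ is fixed so small that the bound (5) is at most $Ce^{-z^2}$ and $\rho(\eta)^2\ge2M^2$. Put $\mathcal T=[\eta/2,1-\eta/2]$ and
$$
K(t,r,u)=\inf\{\Psi^*_t(y):\|y\|=r,\ \Pi y\in[0,\infty)u\}.
$$

**Lemma 2.** *For $t\in\mathcal T$, $u\in\mathbb S$ and small $r>0$, there are $e,g\in\mathbb H$, $\omega\in\mathbb R$ and $g'\in\mathbb V$ with $g'\perp u$ such that*
$$
\nabla\Psi_t(rg)=re,\qquad\|e\|=1,\qquad\Pi e\in(0,1]u,\qquad g=\omega e+g',
$$
*and $\|e-u\|+|\omega-1|+\|g'\|=O(r)$ uniformly. Moreover,*
$$
K(t,r,u)=r^2\langle g,e\rangle-\Psi_t(rg)=r^2K_0(t,r,u),\tag{6}
$$
*where $K_0$ is smooth in $(t,r)$ up to $r=0$, its derivatives are bounded uniformly in $u$, and $K_0(t,0,u)=1/2$. Expansion (2) holds.*

*Proof. Construction.* For $g_0\in\mathbb V$ and small $w\in\mathbb V^\perp$, put
$$
e=\sqrt{1-\|w\|^2}\,u+w,\qquad\omega=\frac{\langle g_0,u\rangle}{\sqrt{1-\|w\|^2}},\qquad g=g_0+\omega w.
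$$
Then $g'=g-\omega e$ lies in $\mathbb V$ and is orthogonal to $u$. Since $Y_1$ is bounded, the map $r^{-1}\nabla\Psi_t(rg)-e$ extends smoothly to $r=0$, where it equals $\Sigma g-e$. There it vanishes at $(g_0,w)=(u,0)$, with the invertible derivative $(\dot g_0,\dot w)\mapsto\dot g_0+(\Sigma-\mathrm{Id})\dot w$. The implicit function theorem and compactness of $\mathcal T\times\mathbb S$ give a locally unique smooth solution for $|r|\le r_0$, with the stated bounds.

*Minimality.* Let $y=re$ and $h=rg$. By convexity, $\Psi_t^*(y)=\langle h,y\rangle-\Psi_t(h)$. Let $y+d$ be another point admissible in the definition of $K$. Then $\langle g',d\rangle=0$ and $\langle y,d\rangle=-\|d\|^2/2$, so $\langle h,d\rangle=-\omega\|d\|^2/2$. Put $h'=\Pi d+d^\perp/\mu$ and use $h+h'$ in the supremum defining $\Psi_t^*(y+d)$. Taylor's formula gives
$$
\begin{aligned}
\Psi_t^*(y+d)-\Psi_t^*(y)&\ge\langle h+h',d\rangle-\tfrac12\langle\Sigma h',h'\rangle-Cr\|d\|^2\\
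&\ge\tfrac12(\mu^{-1}-1)\|d^\perp\|^2-Cr\|d\|^2 .
\end{aligned}
$$
The two points have the same norm and their projections lie on the same ray. Hence
$$
\|\Pi d\|=\frac{\big|\|y^\perp+d^\perp\|^2-\|y^\perp\|^2\big|}{\|\Pi(y+d)\|+\|\Pi y\|}\le3\|d^\perp\|.
$$
The difference is therefore non-negative for small $r$, which proves (6).

*Expansion.* Write $r^{-2}\Psi_t(rg)=\frac12\langle\Sigma g,g\rangle+\Omega(g)$, and let $\delta=|r\tau|+r^2$. The quantities $g-u$ and $e-u$, and the functions $\Omega$ and $\nabla\Omega$, vanish at $r=0$. They are even in $r$ at $t=1/2$, because $\Psi_{1/2}$ is even. Hence they are $O(\delta)$, the last two on bounded sets. Also $\langle e,u\rangle=1+O(\delta^2)$ and $\Sigma u=u$. The first-order terms in (6) cancel, leaving $K_0=\frac12-\Omega(u)+O(\delta^2)$.

The coefficient of $\kappa_j(u)r^{j-2}/j!$ in $\Omega(u)$ is
$$
t\Big(\frac{1-t}t\Big)^{j/2}+(-1)^j(1-t)\Big(\frac t{1-t}\Big)^{j/2}.
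$$
For $j=3,4,5$ this equals $-2\tau+O(|\tau|^3)$, $1+O(\tau^2)$ and $O(|\tau|)$, respectively. Consequently $f(\tau,\varepsilon,u)=\rho(t)^2K_0(t,\varepsilon\rho(t),u)$ satisfies
$$
f(\tau,\varepsilon,u)=\frac12+\frac{\gamma\tau^2}2+\frac{\varepsilon\tau\kappa_3(u)}3-\frac{\varepsilon^2\kappa_4(u)}{24}+O((\varepsilon+|\tau|)^4).\tag{7}
$$
The second derivative of $f(\tau,0,u)=\frac12(1-\tau^2)^{-\gamma}$ is at least $\gamma$, with equality at $0$. Thus, for small $\varepsilon$, the function $f$ has a unique minimizer $\tau_*=\tau_*(\varepsilon,u)$ over $t\in\mathcal T$, and uniformly in $u$,
$$
\tau_*=O(\varepsilon),\qquad\partial_\tau^2f\ge\gamma/2,\qquad\partial_\tau^2f\to\gamma\ \text{ as }(\tau,\varepsilon)\to0.\tag{8}
$$
Hoeffding's lemma gives $\Psi_t(h)\le M^2\|h\|^2/2$ for all $t$. So $\Psi_t^*(y)\ge\|y\|^2/(2M^2)\ge\varepsilon^2$ when $t\notin\mathcal T$ and $\|y\|=\varepsilon\rho(t)$. It follows that $I(\varepsilon,u)=\varepsilon^2f(\tau_*,\varepsilon,u)$ for small $\varepsilon$. Minimizing (7) over $\tau=O(\varepsilon)$ proves (2). ∎

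In the next two lemmas, $t=k/n\in\mathcal T$, $u\in\mathbb S$ and $b$ vary arbitrarily with $n$, subject to $b\to\infty$ and $r=b/\sqrt n\to0$. The conclusions are thus uniform in these parameters, and the inequalities hold for large $n$. With $e,g$ from Lemma 2, define
$$
dQ/dP=\exp\{b\langle g,U_k\rangle-n\Psi_t(rg)\}.
$$
Under $Q$ the $Y_i$ are independent, with densities $1+O(r)$ relative to their original law and covariance operators $\Sigma+O(r)$. Also $E_QU_k=be$. Put
$$
W=U_k-be,\qquad R=W^\perp,\qquad W'=\Pi W-\langle W,u\rangle u,\qquad\zeta=b(\langle W,e\rangle u+W').
$$
Thus $\zeta/b\in\mathbb V$ is the image of $W$ under a linear map within $O(r)$ of $\Pi$.

For Theorem 2 we also need
$$
\Theta_i=(Y_i,\;Y_i\otimes Y_i-\Sigma),\qquad\Delta=\Big\|n^{-1/2}\sum_{i\le n}\Theta_i\Big\|,
$$
with the Hilbert–Schmidt norm in the second coordinate. By (P), $P(\Delta\ge s)\le2e^{-cs^2}$.

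**Lemma 3.** *(a) For $a\ge1$ and $0\le y\le b$,*
$$
Q(\|\zeta\|\le a,\ \|R\|\ge y)\le C(a/b)^me^{-y^2/(2\mu)}.
$$

*(b) If $b=O(n^{1/4})$, then $Q(\|\zeta\|\le a,\ \Delta\ge s)\le C(a/b)^me^{-cs^2}$ for $a\ge1$ and $s\ge0$.*

*(c) On each set $\{\|\zeta\|\le a\}$, the measures $b^mQ((\zeta,R)\in\cdot)$ converge weakly to $(2\pi)^{-m/2}\,\mathrm{Leb}\otimes\mathcal N$. Here $\mathcal N$ is the centered Gaussian law on $\mathbb V^\perp$ with covariance $\Sigma|_{\mathbb V^\perp}$.*

*Proof.* Split the indices into residue classes modulo a fixed $J\ge2$, and write accordingly $\zeta=\sum_l\zeta_l$ and $R=\sum_lR_l$. For $\|\theta\|\le1$, the variable $\langle\theta,\zeta_l\rangle$ is a sum of at least $\lfloor n/J\rfloor$ independent centered terms. Each is bounded by $Cr\|\theta\|=o(1)$ and has variance at least $cr^2\|\theta\|^2$. Hence $|E_Qe^{\mathrm i\langle\theta,\zeta_l\rangle}|\le e^{-cb^2\|\theta\|^2}$. By (E), covering a ball by unit balls, and conditioning on the other classes,
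$$
Q(\{\|\zeta\|\le a\}\cap\mathcal B)\le C(a/b)^mQ(\mathcal B),\qquad a\ge1,\tag{9}
$$
for every event $\mathcal B$ determined by the variables outside one class.

(a) Since $\sum_l(R-R_l)=(J-1)R$, the inequality $\|R\|\ge y$ forces $\|R-R_l\|\ge(1-1/J)y$ for some $l$. Apply (9), and then (KR) with $s^2=\lambda_{m+1}/\lambda_1+o(1)$. A sufficiently large $J$ gives the claim.

(b) We have $E_Q\Theta_i=rc_iE[\langle g,Y_1\rangle\Theta_1]+O(r^2)$. Since $\sum c_i=0$, the $Q$-mean of $n^{-1/2}\sum\Theta_i$ is $O(b^2/\sqrt n)=O(1)$. Take $J=2$, and apply (9) and (P) to the centered sum over each class.

(c) We use test functions with compactly supported Fourier transform, as in [21]. Let $\varphi>0$ be a Schwartz function on $\mathbb V$ such that $\hat\varphi(\theta)=\int\varphi(x)e^{-\mathrm i\langle\theta,x\rangle}dx$ has compact support. For example, convolve a Gaussian density with the squared modulus of the Fourier transform of a smooth bump function. Put $\nu_n=b^mE_Q[\varphi(\zeta);(\zeta,R)\in\cdot\,]$.

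By (9), the masses of $\nu_n$ are bounded and $\nu_n(\|\zeta\|>a)\le C/a$. For $d\ge0$, let $P_d$ delete the first $d$ coordinates in an orthonormal basis of $\mathbb V^\perp$. Using (9) with $J=2$ and Chebyshev's inequality,
$$
\nu_n(\|P_dR\|>y)\le Cy^{-2}E\|P_dY_1^\perp\|^2.
$$
Hence $(\nu_n)$ is tight. For $\theta_0\in\mathbb V$ and $h\in\mathbb V^\perp$, Fourier inversion gives
$$
\int e^{\mathrm i\langle\theta_0,\zeta\rangle+\mathrm i\langle h,R\rangle}d\nu_n=(2\pi)^{-m}\int\hat\varphi(\theta/b-\theta_0)\,E_Qe^{\mathrm i\langle\theta,\zeta/b\rangle+\mathrm i\langle h,R\rangle}\,d\theta .
$$
By the central limit theorem, the expectation tends to $\exp\{-\|\theta\|^2/2-\langle\Sigma h,h\rangle/2\}$. On the support of the integrand we have $\|\theta\|=O(b)=o(\sqrt n)$. There the summands in the exponent are uniformly small and their total variance is at least $c\|\theta\|^2-C\|h\|^2$. The expectation is thus bounded by $C_he^{-c\|\theta\|^2}$.

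By dominated convergence, the right side tends to $(2\pi)^{-m/2}\hat\varphi(-\theta_0)e^{-\langle\Sigma h,h\rangle/2}$. This identifies the weak limit of $\nu_n$, and dividing by $\varphi$ proves (c). ∎

Part (a) of the next lemma is a two-sample analogue, uniform in the split, of the formulas of von Bahr [2] and Osipov [15].

**Lemma 4.** *Let $p_k(b)=P(\|U_k\|>b)$.*

*(a) $p_k(b)\sim Db^{m-2}\int_{\mathbb S}e^{-nK(t,r,u)}\sigma(du)$. In particular, $p_k(b)=e^{-b^2(1/2+o(1))}$.*

*(b) For each $\delta>0$ there is $c>0$ such that*
$$
P(\|U_k\|^2>(1+\delta)b^2)+P(\|U_k\|>b,\ \|U_k^\perp\|>\delta b)\le e^{-(1/2+c)b^2}.
$$

*(c) $p_k(b+y/b)/p_k(b)\to e^{-y}$ locally uniformly in $y\in\mathbb R$, and $p_k(b-y/b)\le Ce^{2y}p_k(b)$ for all $y\ge0$.*

*(d) If $b=O(n^{1/4})$, then $P(\|U_k\|>b-y/b,\ \Delta\ge s)\le Ce^{2y-cs^2}p_k(b)$ for all $y,s\ge0$.*

*Proof.* Write $U=U_k$. For (b), apply (KR) with $s=1$ to $U$ and to $\Pi U+\mu^{-1/2}U^\perp$. The squared norm of the latter is $\|U\|^2+(\mu^{-1}-1)\|U^\perp\|^2$.

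(a) Since $nK=b^2(1/2+O(r))$, part (b) allows us to replace $\{\|U\|>b\}$ by
$$
\mathcal B=\{b^2<\|U\|^2\le(1+\delta)b^2,\ \|U^\perp\|\le\delta b\},
$$
with a small fixed $\delta$ chosen below. On $\mathcal B$ we have $\Pi U\ne0$. Let
$$
\mathcal B_u=\mathcal B\cap\{\langle U,u\rangle>0,\ \|\Pi U-\langle U,u\rangle u\|\le b^{-2}\langle U,u\rangle\}.
$$
By Fubini's theorem, $\int P(\mathcal B_u)\sigma(du)=\sigma_bP(\mathcal B)$, where $\sigma_b$ is the measure of a spherical cap:
$$
\sigma_b\sim\varpi\,b^{-2(m-1)}\,\frac{\Gamma(m/2)}{2\pi^{m/2}}.
$$
Here $\varpi$ is the volume of the unit ball in $\mathbb R^{m-1}$, and $\varpi=1$ if $m=1$.

Put $\chi=(\|U\|^2-b^2)/2=\langle\zeta,u\rangle+\|W\|^2/2$. By (6) and $g=\omega e+g'$,
$$
b^me^{nK}P(\mathcal B_u)=b^mE_Q\big[\exp\{-\omega\chi+\omega\|W\|^2/2-b\langle g',W'\rangle\};\ \mathcal B_u\big].\tag{10}
$$
On $\mathcal B_u$ we have $\|W'\|\le2/b$, so $b\langle g',W'\rangle=O(r)$. We also have $0<\chi\le\delta b^2$, $\|R\|\le2\delta b$, and
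$$
\langle W,u\rangle\,\langle U+be,u\rangle=2\chi-\|W'\|^2-2b\langle e^\perp,R\rangle-\|R\|^2 .
$$
Since $\langle U+be,u\rangle\ge b/2$ and $\|e^\perp\|=O(r)$, it follows that
$$
\|W\|^2\le(1+C_0\delta)\|R\|^2+C_0\delta\chi+1,
$$
with an absolute constant $C_0\ge1$. Choose $\delta$ so that $C_0\delta<1/2$ and $1+C_0\delta<1/\mu$.

For integers $i,j\ge0$, consider the part of $\mathcal B_u$ on which $i\le\chi<i+1$ and $j\le\|R\|<j+1$. There $\|\zeta\|\le C(1+i+j^2)$. By Lemma 3(a), its contribution to (10) is at most
$$
C(1+i+j^2)^m\exp\Big\{-\frac i2+\frac{\omega(1+C_0\delta)(j+1)^2}2-\frac{j^2}{2\mu}\Big\}\le Ce^{-c(i+j^2)}.\tag{11}
$$
We may therefore compute the limit of (10) on $\{\|\zeta\|\le a,\ \|R\|\le a\}$ and then let $a\to\infty$.

On this set $\Pi W\to0$ uniformly. The integrand is $\exp\{-\langle\zeta,u\rangle+o(1)\}$, and the conditions defining $\mathcal B_u$ reduce to
$$
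\langle\zeta,u\rangle>-\|R\|^2/2+o(1),\qquad\|\zeta-\langle\zeta,u\rangle u\|\le1+o(1).
$$
Pass to a subsequence along which $u$ converges. The boundary of the limiting region is null for $\mathrm{Leb}\otimes\mathcal N$. By Lemma 3(c), the limit of (10) is
$$
(2\pi)^{-m/2}\varpi\int e^{\|R\|^2/2}d\mathcal N=(2\pi)^{-m/2}\varpi\prod_{j>m}(1-\lambda_j/\lambda_1)^{-1/2}.
$$
This value does not depend on the subsequence, so the convergence is uniform in $u$. Integrating $P(\mathcal B_u)$ over $u$ and dividing by $\sigma_b$ proves (a).

(c) By (6), $\partial_b[nK(t,b/\sqrt n,u)]=b(1+O(r))$. Together with (a), this gives the limit, and the bound for $y\le b^2/2$. For $y>b^2/2$ we have $e^{2y}p_k(b)\ge1$.

(d) The case $y>b^2/2$ follows from $P(\Delta\ge s)\le2e^{-cs^2}$. By (c), the remaining case reduces to $y=0$. Repeat (11) with the extra condition $\Delta\ge s$, taking the geometric mean of the bounds in Lemma 3(a) and (b) with weights $1-\theta$ and $\theta$. For small $\theta>0$, the bound becomes $Ce^{-c(i+j^2+s^2)}$. Hence $P(\mathcal B,\Delta\ge s)\le Ce^{-cs^2}p_k(b)$. The part outside $\mathcal B$ is at most $(e^{-(1/2+c)b^2})^{1-\theta}P(\Delta\ge s)^\theta$, which satisfies the same bound for small $\theta$. ∎

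## Appendix B

*Proof of Theorem 1.* Expansion (2) is part of Lemma 2. By passing to subsequences, it suffices to prove (1) for bounded $x$ and for $x\to\infty$ with $x=o(n)$. The bounded case follows from Lemma 1 and (2). We therefore assume that $z\to\infty$ and $\varepsilon=z/\sqrt n\to0$.

There are three steps. Step (I) groups the splits into blocks, in the manner of Pickands [16], and discards those away from the center. Step (II) finds the probability that the first exceedance falls in a given block. Step (III) sums these probabilities and identifies the tail of $G$.

**Step (I).** Put $\beta(t)=\sqrt{v(t)}\rho(t)$, so that $\beta(1/2)=1/2$ and $\beta'(1/2)=0$. For $t=k/n$, let $b_k=z\rho(t)$, $p_k=p_k(b_k)$, and
$$
\xi_k=2\varepsilon\big(\|Z_k\|-n\varepsilon\beta(t)\big)=(4v(t))^{(1+\gamma)/2}\,b_k(\|U_k\|-b_k).
$$
Then $A_k=\{\xi_k>0\}$. Let $\ell=\lfloor1/(2\varepsilon^2)\rfloor$, so that $\ell\to\infty$ and $\ell/n\sim1/(2z^2)$. Let $\mathcal K$ be the set of multiples of $\ell$ in $n\mathcal T$. The blocks $(k-\ell,k]$, $k\in\mathcal K$, cover $[\eta n,(1-\eta)n]$. Put $\mathcal E_k=\bigcup_{k-\ell<j\le k}A_j$.

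Let $\mathcal G_j$ be generated by the symmetric functions of $Y_1,\dots,Y_j$ together with $Y_{j+1},\dots,Y_n$. Write $\bar Y_j=S_j/j$, and let $\hat\Sigma_j$ be the empirical covariance operator of $Y_1,\dots,Y_j$. For $k\in\mathcal K$ and $0\le i\le k/2$, set $N_i=k(\bar Y_k-\bar Y_{k-i})$. With $j=k-i$,
$$
N_{i+1}-N_i=\frac k{j-1}(Y_j-\bar Y_j),\qquad Z_{k-i}=\Big(1-\frac ik\Big)(Z_k-N_i).\tag{12}
$$
By exchangeability, $(N_i)$ is a martingale for $(\mathcal G_{k-i})$, with increments bounded by $4M$. It is the martingale of sampling without replacement [19]. The vector $Z_k$ is $\mathcal G_k$-measurable.

For $i<\ell$, (12) gives $\xi_{k-i}\le\xi_k+2\varepsilon\|N_i\|+C$. Hence, by (P),
$$
P(\mathcal E_k\mid\mathcal G_k)\le C\exp\{-c\min(\xi_k,0)^2\}.\tag{13}
$$
Lemma 4(c) gives $P(\xi_k>-y)\le Ce^{Cy}p_k$ for $y\ge0$. Sum (13) over unit intervals of negative values of $\xi_k$, and use Lemma 4(c) again for $\xi_k>a$. This yields
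$$
P(\mathcal E_k)\le Cp_k,\qquad\lim_{a\to\infty}\limsup_{n\to\infty}\max_{k\in\mathcal K}\frac{P(\mathcal E_k,\ |\xi_k|>a)}{p_k}=0.\tag{14}
$$

By Lemma 4(a), with $\tau_k=2k/n-1$,
$$
p_k\sim D(z\rho(k/n))^{m-2}\int_{\mathbb S} e^{-z^2f(\tau_k,\varepsilon,u)}\sigma(du).
$$
For each $u$, use the variable $y=z(\tau-\tau_*)$, in which the grid $\mathcal K$ has mesh $(1+o(1))/z$. By (8), the difference $z^2f(\tau,\varepsilon,u)-nI(\varepsilon,u)$ is at least $\gamma y^2/4$. It tends to $\gamma y^2/2$, locally uniformly in $y$ and uniformly in $u$. The Riemann sums therefore converge, and
$$
\mathcal P_n:=\sum_{k\in\mathcal K}p_k\sim D\sqrt{2\pi/\gamma}\,z^{m-1}\int_{\mathbb S}e^{-nI(\varepsilon,u)}\sigma(du).\tag{15}
$$
Let $h_n=(\varepsilon+1/z)^{1/2}$ and $\mathcal K_0=\{k\in\mathcal K:|\tau_k|\le h_n\}$. Outside $\mathcal K_0$ we have $|y|\ge zh_n/2\to\infty$, so those terms contribute $o(\mathcal P_n)$. The bound $Ce^{-z^2}$ for the ends of the sample is also $o(\mathcal P_n)$.

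For $k\in\mathcal K_0$, define
$$
\mathcal E_k'=\mathcal E_k\cap\{\xi_j\le0\text{ for all }(1/2-h_n)n\le j\le k-\ell\}.
$$
These events are disjoint, since $\ell=o(nh_n)$, and each implies $T_n>x$. One of them occurs whenever the first exceedance lies in a block indexed by $\mathcal K_0$. By (5) and (14),
$$
P(T_n>x)=\sum_{k\in\mathcal K_0}P(\mathcal E_k')+o(\mathcal P_n).\tag{16}
$$

**Step (II).** We prove that $P(\mathcal E_k')\sim p_k$ along any sequence $k\in\mathcal K_0$. Fix $a\ge1$. For each fixed $\delta>0$, Lemma 4(b) at $b=b_k-2a/b_k$ shows that
$$
P(|\xi_k|\le a,\ \|Z_k^\perp\|>\delta\|Z_k\|)=o(p_k).
$$
By (P), also $P(\|\hat\Sigma_k-\Sigma\|>\delta)\le Ce^{-cn}=o(p_k)$. We can thus choose $\delta_n\to0$ so that the $\mathcal G_k$-measurable event
$$
\mathcal O_k=\{|\xi_k|\le a,\ \|Z_k^\perp\|\le\delta_n\|Z_k\|,\ \|\hat\Sigma_k-\Sigma\|\le\delta_n\}
$$
differs from $\{|\xi_k|\le a\}$ by an event of probability $o(p_k)$.

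Condition on $\mathcal G_k$. The following estimates are uniform on $\mathcal O_k$. There $\|Z_k\|/k=\varepsilon(1+o(1))$. Since $\beta'(1/2)=0$, formula (12) gives, for $0\le i\le k-(1/2-h_n)n$,
$$
\xi_{k-i}-\xi_k=2\varepsilon(1-i/k)\big(\|Z_k-N_i\|-\|Z_k\|\big)-2\varepsilon^2i(1+o(1)).\tag{17}
$$

Fix $L\ge4a$. If $i\ge L\ell$ in (17), then $\xi_{k-i}>0$ forces $\|N_i\|>\varepsilon i/2$. Apply (P) on each range $2^jL\ell\le i<2^{j+1}L\ell$. The conditional probability of any such exceedance is at most $\sum_{j\ge0}2e^{-c2^jL}\le Ce^{-cL}$.

For $i\le L\ell$, put $\hat e=Z_k/\|Z_k\|$ and use
$$
0\le\|Z_k-N_i\|-\|Z_k\|+\langle\hat e,N_i\rangle\le\frac{\|N_i\|^2}{2\|Z_k\|}.
$$
By (P), the right side multiplied by $2\varepsilon$ is $O_P(z^{-2})$, uniformly in $i\le L\ell$. The martingale $-2\varepsilon\langle\hat e,N_i\rangle$ has increments $O(\varepsilon)$. Since $\|\hat\Sigma_j-\hat\Sigma_k\|=O(i/k)$ for $j=k-i$, their conditional variances are
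$$
4\varepsilon^2\Big(\frac k{j-1}\Big)^2\langle\hat\Sigma_j\hat e,\hat e\rangle=4\varepsilon^2(1+o(1)).
$$
By the martingale functional central limit theorem, the process $(\xi_{k-\lfloor s\ell\rfloor}-\xi_k)_{0\le s\le L}$ converges conditionally to $\Xi(s)=\sqrt2\,\mathsf W(s)-s$, where $\mathsf W$ is a standard Wiener process.

Let $M_1=\sup_{s\le1}\Xi(s)$, $M_2=\sup_{s\ge1}\Xi(s)$, and $\Upsilon(y)=P(M_2\le-y<M_1)$. Both suprema have continuous distributions. Letting $L\to\infty$, we obtain
$$
\sup_{\mathcal O_k}|P(\mathcal E_k'\mid\mathcal G_k)-\Upsilon(\xi_k)|\to0.
$$
By Lemma 4(c), $P(\xi_k>y)/p_k\to e^{-y}$ for every real $y$. Integrate over $\xi_k$, and let $a\to\infty$ using (14):
$$
\frac{P(\mathcal E_k')}{p_k}\to\int_{\mathbb R}\Upsilon(y)e^{-y}dy=E(e^{M_1}-e^{M_2})_+ .
$$

It remains to show that this constant is $1$. The variable $M_2-\Xi(1)$ is standard exponential and independent of the path up to time $1$. Integrating it out gives
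$$
E(e^{M_1}-e^{M_2})_+=E\,H(\Xi(1),M_1),\qquad H(w,y)=e^y-e^w(1+y-w).
$$
We have $H(0,0)=0$, $H_y(w,w)=0$ and $H_{ww}-H_w=e^w$. Itô's formula for $\Xi$ and its running maximum therefore gives
$$
E\,H(\Xi(1),M_1)=\int_0^1Ee^{\Xi(s)}ds=1.
$$

**Step (III).** By (15), (16) and Step (II),
$$
P(T_n>x)\sim D\sqrt{2\pi/\gamma}\,z^{m-1}\int_{\mathbb S}e^{-nI(z/\sqrt n,u)}\sigma(du)\tag{18}
$$
along every sequence of pairs $(n,x)$ with $x\to\infty$ and $x/n\to0$.

Given $x_j\to\infty$, Lemma 1 allows us to choose $n_j$ so large that $P(T_{n_j}>x_j)/G(x_j)\to1$ and $x_j^2/n_j\to0$. Applying (18) and (2) along $(n_j,x_j)$ proves (3). Dividing (18) by (3) proves (1). ∎

## Appendix C

*Proof of Theorem 2.* Rescaling $\Phi$ does not change $\hat p_n$, so assume $\lambda_1=1$. The $\hat\lambda_j$ are then the eigenvalues of $\hat\Sigma_n$.

For a summable sequence $\nu\ge0$, let $T^\nu$ and $G_\nu$ denote $T$ and $G$ with $\nu$ in place of $\lambda$. The function $G_\nu$ is non-decreasing in each $\nu_j$. Formula (3) applies to every $\nu\ne0$, because the vector with coordinates $\pm\sqrt{\nu_j}$, with independent fair signs, is bounded in $\ell^2$. In particular $E\sup_tv(t)^{\gamma-1}B_1^2(t)<\infty$, and so $E|T^\nu-T^\lambda|\le C\|\nu-\lambda\|_1$.

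The Lidskii–Mirsky inequality gives $\|\hat\lambda-\lambda\|_1\le\|\hat\Sigma_n-\Sigma\|_{\rm tr}$. The expectation of the right side tends to zero by the law of large numbers in the separable Banach space of trace class operators. Changing one observation changes this norm by $O(1/n)$. By the bounded differences inequality, for each fixed $\delta>0$,
$$
P(\|\hat\lambda-\lambda\|_1>\delta)\le Ce^{-cn}.\tag{19}
$$
It follows that $\sup_x|\hat G(x)-G(x)|\to0$ in probability, and that $\hat p_n$ is asymptotically uniform. This settles subsequences on which $\alpha_n$ stays away from zero.

Now let $\alpha=\alpha_n\to0$, and choose $x$ with $G(x)=\alpha$. By (3), $x\to\infty$ and $x=o(\sqrt n)$.

**Step (I).** We claim that, uniformly in $0\le y\le x/2$ and $s\ge0$,
$$
P(T_n>x-y,\ \Delta\ge s)\le Ce^{-cs^2}G(x-y)\le Ce^{Cy-cs^2}\alpha.\tag{20}
$$
Use the notation of Appendix B at the threshold $x-y$. The variable $\Delta$ is $\mathcal G_k$-measurable, so (13) and Lemma 4(d) give $P(\mathcal E_k,\Delta\ge s)\le Ce^{-cs^2}p_k$. By (15), (2) and (3), the sum of the $p_k$ is at most $CG(x-y)$. The ends of the sample contribute at most $(Ce^{-z^2})^{3/4}P(\Delta\ge s)^{1/4}$. This proves the first inequality, and the second follows from (3).

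**Step (II).** Fix $\delta\in(0,1)$. We claim that there is $\delta'>0$ such that, for large $n$,
$$
G_\nu(x+\delta)<\alpha<G_\nu(x-\delta)\tag{21}
$$
for all $\nu\ge0$ with $\nu_1=\dots=\nu_m=1$ and $\|\nu-\lambda\|_1\le\delta'$.

Otherwise there are counterexamples $\nu^{(i)}$, at sample sizes $n_i\to\infty$, with $\|\nu^{(i)}-\lambda\|_1\le2^{-i}$. For $i\ge i_0$, they lie coordinatewise between the fixed sequences $(\lambda-d)_+$ and $\lambda+d$, where $d=\sum_{i\ge i_0}|\nu^{(i)}-\lambda|$. For large $i_0$, both sequences have maximum $1$ with multiplicity $m$, and their constants $D$ are arbitrarily close to that of $\lambda$. By (3), shifting the threshold by $\pm\delta$ multiplies the tail asymptotically by $e^{\mp4^\gamma\delta/2}$. So $\nu^{(i)}$ satisfies (21) for large $i$, which is a contradiction.

**Step (III).** Let $\mathcal O=\{\|\hat\lambda-\lambda\|_1\le\delta'',\ \Delta\le\delta''\sqrt n\}$, where $\delta''>0$ is small and fixed. By (19) and (P), $P(\mathcal O^c)=o(\alpha)$.

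Replacing the first $m$ entries of $\hat\lambda$ by $\hat\lambda_1$ gives an upper bound for $\hat\lambda$, and replacing them by $\hat\lambda_m$ gives a lower bound. On $\mathcal O$, both sequences satisfy the conditions of (21) after rescaling. Hence
$$
\hat G(\hat\lambda_1(x+\delta))<\alpha<\hat G(\hat\lambda_m(x-\delta)).
$$
Also $|\hat\lambda_j-1|\le\|\hat\Sigma_n-\Sigma\|\le C\Delta/\sqrt n$ for $j\le m$. With $d_n=Cx/\sqrt n\to0$, we therefore have on $\mathcal O$
$$
\{T_n>x+\delta+d_n\Delta\}\subset\{\hat p_n\le\alpha\}\subset\{T_n>x-\delta-d_n\Delta\}.
$$
Moreover, $d_n\Delta\le x/4$ on $\mathcal O$ if $\delta''$ is small enough. Splitting according to the integer part $s$ of $\Delta$ and using (20),
$$
P(\mathcal O,\ T_n>x-\delta-d_n\Delta,\ d_n\Delta>\delta)\le C\alpha\sum_{s\ge\delta/d_n-1}e^{Cd_n(s+1)-cs^2}=o(\alpha).
$$
Consequently,
$$
P(T_n>x+2\delta)-o(\alpha)\le P(\hat p_n\le\alpha)\le P(T_n>x-2\delta)+o(\alpha).
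$$
By (4) and (3), the outer expressions divided by $\alpha$ tend to $e^{-4^\gamma\delta}$ and $e^{4^\gamma\delta}$. Letting $\delta\to0$ proves the theorem. ∎
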